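\documentclass[a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage{enumerate}
\usepackage[T1]{fontenc}

\newtheorem{Theorem} {Theorem} [section]
\newtheorem{Proposition} [Theorem] {Proposition}
\newtheorem{Lemma} [Theorem] {Lemma}
\newtheorem{Corollary} [Theorem] {Corollary}
\theoremstyle{definition}
\newtheorem{Example} [Theorem] {Example}

\newcommand{\Ff}{{\mathbb F}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\AG}{\mathrm{AG}}
\newcommand{\eps}{\varepsilon}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}

\title{On MSR Subspace Families of Fixed Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

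\begin{abstract}
  An $(\ell,r)$-MSR subspace family consists of $k$ subspaces of
  $\Ff^\ell$ of dimension $\ell/r$, each of which spans $\Ff^\ell$
  together with its images under $r-1$ invertible maps that fix the others.
  For a fixed integer $t \geq 1$ and $r \to \infty$, we show that
  $k \geq (t-o(1))r$ forces $\ell \geq (1-o(1))r^t$.
  The tensor product family of Wang, Tamo, and Bruck attains this bound,
  and every family which attains it asymptotically is close to theirs.
  For a fixed real $\mu>0$, we show that $k \geq \mu r$ forces
  $\ell \geq c(\mu) r^{\lceil \mu \rceil}$ with $c(\mu)>0$.
  For $\mu = t+1/d$ and infinitely many $r$, we construct families whose
  dimension is $d$ times smaller than that of the tensor product.
  This determines the least sub-packetization of linear MSR codes which
  repair each systematic node from all other nodes: up to a constant factor
  at every fixed rate, and up to a factor $1+o(1)$ at the rates
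  $1/2, 2/3, 3/4, \ldots$
\end{abstract}

\section{Introduction}

A \textit{minimum storage regenerating (MSR) code} stores $k$ blocks of data
on $k+r$ nodes and rebuilds a lost block with the least possible download.
To achieve this, each block is split into $\ell$ symbols, and one wants to
know how small the \textit{sub-packetization} $\ell$ can be. This is
essentially a question about families of subspaces,
cf.~\cite{AG2021,TWB2014,WTB2012}. Here we study it for codes of fixed rate,
that is, $k/r$ converges while $r$ grows.

Let $\Ff$ be any field, let $r \geq 2$ be a divisor of $\ell>0$, and put
$V = \Ff^\ell$. A set $\cS = \{ S_1, \ldots, S_k \}$ of $(\ell/r)$-spaces of
$V$ is an \textit{$(\ell,r)$-MSR subspace family} if there are
$g_{i,0} = I, g_{i,1}, \ldots, g_{i,r-1} \in \GL(V)$ with
\begin{align}
  g_{i,0} S_i \oplus \cdots \oplus g_{i,r-1} S_i = V
  \qquad \text{and} \qquad g_{i,b} S_j = S_j \label{eq:def}
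\end{align}
for all $b$ and all $i \neq j$.

The standard example is due to Wang, Tamo, and Bruck \cite{WTB2012}.
Let $v_1, \ldots, v_r$ be a basis of $\Ff^r$ and put
$v_0 = -(v_1 + \cdots + v_r)$. For $1 \leq b \leq t$ and $0 \leq c \leq r$, put
\[
  T_{b,c} = (\Ff^r)^{\otimes (b-1)} \otimes \< v_c \> \otimes (\Ff^r)^{\otimes (t-b)}.
\]
We call the set $\cT(r,t)$ of these $t(r+1)$ subspaces the
\textit{Segre family}. It is an $(r^t,r)$-MSR subspace family whenever
$|\Ff| \geq 3$, see \cite{AG2021}. Thus, $k$ subspaces fit into dimension
$r^{\lceil k/(r+1) \rceil}$. Ihringer \cite{Ihringer2023} proved over finite
fields that a $(4,2)$-MSR subspace family has at most six elements, and that
$\cT(2,2)$ is the only one with six.

Improving on \cite{GTC2014}, Alrabiah and Guruswami \cite{AG2021} proved that
$\ell \geq e^{\Omega(k/r)}$ in general. At a fixed rate this is only a
constant. The known codes need a power of $r$ which grows with the rate, see
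also \cite{SAK2015,WMLZLL2026}. Lower bounds of the shape $r^{k/r}$ are known
for codes with optimal access \cite{BVK2022,TWB2014}, but to our knowledge no
published bound for general linear codes of fixed rate is superlinear in $r$.

Our main result is an asymptotic analog of both parts of Ihringer's theorem
for any number $t$ of tensor factors.

\begin{Theorem}\label{thm:main}
  Fix an integer $t \geq 1$ and let $r \to \infty$. Let $\cS$ be an
  $(\ell,r)$-MSR subspace family of size $k \geq (t-o(1))r$ over any field.
  \begin{enumerate}[(a)]
   \item We have $\ell \geq (1-o(1)) r^t$.
   \item If $\ell \leq (1+o(1)) r^t$, then some linear map
   $V \to (\Ff^r)^{\otimes t}$ of rank $(1-o(1))r^t$ maps all but $o(r)$
   elements of $\cS$ into pairwise distinct elements of $\cT(r,t)$.
  \end{enumerate}
\end{Theorem}

At the remaining rates we obtain the order of magnitude.

\begin{Theorem}\label{thm:order}
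  For each real $\mu > 0$ there is a constant $c(\mu)>0$ such that every
  $(\ell,r)$-MSR subspace family of size $k \geq \mu r$, over any field,
  satisfies $\ell \geq c(\mu)\, r^{\lceil \mu \rceil}$.
\end{Theorem}

Between the integers, the Segre family is not always asymptotically optimal.
The following families save a factor $d$, which can be as large as
$\sqrt{r}$. In particular, $c(t+1/d) \leq 1/d$.

\begin{Theorem}\label{thm:constr}
  Let $|\Ff| \geq 3$, let $q$ be a prime power, let $2 \leq d \leq q$ and
  $t \geq 1$ be integers, and put $r = dq$. Then there is an
  $(r^{t+1}/d, r)$-MSR subspace family of size $t(r+1)+q-1$.
\end{Theorem}

Let us translate this into codes. An \textit{$(k+r,k,\ell)$-MSR code} is an
$\Ff$-linear subspace of $(\Ff^\ell)^{k+r}$ of dimension $k\ell$ with two
properties. First, a codeword is determined by any $k$ of its entries.
Second, each of the first $k$ entries, the \textit{systematic} ones, is a
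linear function of $\ell/r$ linear forms in each of the other $k+r-1$ entries.
Both parts of the next statement are known.

\begin{Proposition}\label{prop:codes}
  A $(k+r,k,\ell)$-MSR code yields an $(\ell,r)$-MSR subspace family of size
  $k-1$. An $(\ell,r)$-MSR subspace family of size $k$ yields a
  $(k+r,k,\ell)$-MSR code over every sufficiently large extension field.
\end{Proposition}
\begin{proof}
  The first part is Proposition 2 of \cite{AG2021}, which rests on
  \cite{TWB2014}. For the second part, cf.~\cite{WTB2012}, let the systematic
  entries be linear forms $\lambda_1, \ldots, \lambda_k$ on $V$, and let the
  other entries be $\sum_i x_{i,b} \lambda_i g_{i,b}$ for $0 \leq b < r$.
  The determinant of each square block submatrix of $(x_{i,b}g_{i,b})$ is a
  nonzero polynomial in the scalars $x_{i,b}$. Over a large field we can
  make all these determinants nonzero, which gives the first property.
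  By \eqref{eq:def}, the restrictions of the other entries to $S_i$
  determine each $\lambda_i g_{i,b}$ on $S_i$, and hence $\lambda_i$.
\end{proof}

Write $L(k,r)$ for the least $\ell$ such that a $(k+r,k,\ell)$-MSR code exists
over some field. Theorems \ref{thm:main} and \ref{thm:order}, together with
the Segre family, give

\begin{Corollary}
  Fix an integer $t \geq 1$ and a real $\mu>0$, and let $r \to \infty$.
  If $(t-o(1))r \leq k \leq t(r+1)$, then $L(k,r) = (1+o(1))r^t$.
  If $k = \lceil \mu r \rceil$, then $L(k,r) = \Theta(r^{\lceil \mu \rceil})$.
\end{Corollary}

The lower bounds hold a fortiori for codes which repair all nodes.
Note that we do not settle the conjecture
$k \leq (r+1) \log_r \ell + O(1)$ of \cite{AG2021}. Our bounds say nothing
for fixed $r$, and they do not distinguish $tr$ from $t(r+1)$.

\section{Constructions}

In this section let $|\Ff| \geq 3$. We verify our examples as follows.

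\begin{Lemma}\label{lem:crit}
  Let $S_1, \ldots, S_k$ be $(\ell/r)$-spaces of $V$. Suppose that for each
  $i$ there are $r-1$ linear maps $N$ with $N^2 \in \{0, N\}$ and
  $N S_j \subseteq S_j$ for all $j \neq i$, such that $S_i$ and the spaces
  $N S_i$ span $V$. Then the $S_i$ form an $(\ell,r)$-MSR subspace family.
\end{Lemma}
\begin{proof}
  For $\alpha \notin \{ 0, -1\}$, the maps $I + \alpha N$ are invertible and
  satisfy \eqref{eq:def}.
\end{proof}

\begin{Example}\label{ex:constr}
  The first two constructions are standard, cf.~\cite{AG2021,WTB2012}.
  \begin{enumerate}
   \item The points $\< v_0 \>, \ldots, \< v_r \>$ form an $(r,r)$-MSR
   subspace family. For $\< v_i \>$, use $r-1$ of the $r$ coordinate
   projections of the basis $\{ v_j : j \neq i \}$.

   \item Let $\{ S_i \}$ in $V$ and $\{ S_j' \}$ in $V'$ be MSR subspace
   families with the same $r$. Then the spaces $S_i \otimes V'$ and
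   $V \otimes S_j'$ form one in $V \otimes V'$, with the maps
   $g_{i,b} \otimes I$ and $I \otimes g'_{j,b}$. Applied to $t$ copies of the
   first example, this gives $\cT(r,t)$.

   \item Let $q$ be a prime power, $2 \leq d \leq q$, and $r = dq$.
   Number $d+1$ parallel classes of the affine plane $\AG(2,q)$ by
   $0, \ldots, d$. Let $u_0, \ldots, u_d$ span $\Ff^d$ and sum to zero, so
   any $d$ of them are a basis. Put $V = \Ff^{q^2} \otimes \Ff^d$, where the
   basis vectors $e_x$ of $\Ff^{q^2}$ are indexed by the points of the plane.
   For a line $L$ of class $c$, put
   \[
      S_L = \< e_x \otimes u_c : x \in L \>.
   \]
   These are $r+q$ subspaces of dimension $q$, and $\dim V = qr$.

   Let $c' \neq c$ and let $L'$ be a line of class $c$, possibly $L'=L$.
   For $x \in L$, let $x'$ be the point of $L'$ on the line of class $c'$
   through $x$. Define $N_{c',L'}$ on the basis
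   $\{ e_x \otimes u_a : x \in \AG(2,q),\ a \neq c \}$ by
   \[
      e_x \otimes u_{c'} \mapsto e_{x'} \otimes u_{c'} \qquad \text{for } x \in L,
   \]
   while all other basis vectors go to zero. This map is idempotent if
   $L'=L$, and has square zero otherwise. It maps $S_K$ into itself if $K$ has
   class $c'$, and it annihilates every other $S_K$ with $K \neq L$.
   Furthermore,
   \[
      N_{c',L'} S_L = \< e_y \otimes u_{c'} : y \in L' \>,
   \]
   and these $r$ spaces span $V$. As $\sum_{c' \neq c} N_{c',L}$ is the
   identity on $S_L$, we can replace one of the spaces $N_{c',L}S_L$ by $S_L$.
   Hence, the $S_L$ form a $(qr,r)$-MSR subspace family of size $r+q$.

   \item Let $r \geq 3$ and take indices modulo $r-1$. Let $V$ have a basis of
   $(r-1)^2$ vectors $e_{x,y}$ and $r-1$ vectors $w_z$. Put
   $f_{x,y} = e_{x,y} + w_{x+y}$ and
   \[
      R_x = \< e_{x,y} : \text{all } y \>, \qquad
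      K_y = \< f_{x,y} : \text{all } x \>.
   \]
   For $R_x$ use, for each $x'$, the map which sends $e_{x,y}$ to $f_{x',y}$
   for all $y$ and all other basis vectors to zero. The images of $R_x$
   contain all $f_{x',y}$, so they span $V$ together with $R_x$.
   For $K_y$ argue symmetrically in the basis $\{ f_{x,y}, w_z \}$.
   We obtain an $(r^2-r,r)$-MSR subspace family of size $2r-2$.
  \end{enumerate}
\end{Example}

Tensoring the third example with $t-1$ copies of the first one proves
Theorem \ref{thm:constr}. Its smallest instance consists of six $2$-spaces of
$\Ff^8$ with $r=4$, where the Segre family needs $\Ff^{16}$.
Similarly, for $t \geq 2$ the fourth example gives $t(r+1)-4$ subspaces in
dimension $r^t - r^{t-1}$. Hence, the error term in
Theorem \ref{thm:main}(a) cannot be omitted.

\section{Lower Bounds}

We work in the dual space $V^*$. After setting aside a small part of $\cS$,
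we consider linear forms which vanish on all but $t$ of the remaining
subspaces. If $\ell$ is small compared to $r^{t+1}$, then we find a space
spanned by such forms which is almost invariant under the $g_{i,b}$.
A double count shows that this is impossible if $k$ is much larger than $tr$.
If $k$ is close to $tr$, then the double count is almost tight, and this
determines the structure.

Throughout, $\{ S_1, \ldots, S_k \}$ is an $(\ell,r)$-MSR subspace family and
$[k] = \{ 1, \ldots, k \}$. We abbreviate $J \cup \{ i \}$ to $J+i$ and
$J \setminus \{ j \}$ to $J-j$. We write $\lambda|_i$ for the restriction of
$\lambda \in V^*$ to $S_i$, and likewise for subspaces of $V^*$.
For $D \subseteq [k]$, put
\[
  C(D) = \{ \lambda \in V^* : \lambda|_j = 0 \text{ for all } j \notin D \}.
\]

\begin{Lemma}\label{lem:basic}
  Let $i \in [k]$.
  \begin{enumerate}[(a)]
   \item If $\lambda \in C(D)$, then $\lambda g_{i,b} \in C(D+i)$ for all $b$.
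   \item Let $\cB \subseteq V^*$ be linearly independent. If a subspace $E$ of
   $S_i^*$ contains $(\lambda g_{i,b})|_i$ for all $\lambda \in \cB$ and all
   $b$, then $|\cB| \leq r \dim E$.
  \end{enumerate}
\end{Lemma}
\begin{proof}
  Part (a) holds as $g_{i,b}$ fixes each $S_j$ with $j \neq i$. For (b), the
  linear map $\lambda \mapsto ((\lambda g_{i,b})|_i)_{0 \leq b < r}$ is
  injective as the spaces $g_{i,b}S_i$ span $V$.
\end{proof}

First we need one form which vanishes on most of the family. We find it with
a variant of the dimension count for stabilizers in \cite{AG2021}.

\begin{Lemma}\label{lem:seed}
  If $k \geq r/2$, then $C(D) \neq 0$ for some $D$ with
  $|D| \leq 8 (k/r) \ln \ell$.
\end{Lemma}
\begin{proof}
  Let $A(D)$ be the algebra of all endomorphisms of $V$ which map $S_j$ into
  itself for all $j \notin D$. Suppose that $C(D) = 0$. Then the $S_j$ with
  $j \notin D$ span $V$, so an element of $A(D)$ is determined by its
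  restrictions to them. Hence, there are an $i \notin D$ and a subspace $H$ of
  $A(D)$ with $\dim H \geq \dim A(D)/k$ on which restriction to $S_i$ is
  injective. The sum
  \[
    A(D) + g_{i,1} H + \cdots + g_{i,r-1} H
  \]
  lies in $A(D+i)$. By restricting to $S_i$ and using \eqref{eq:def}, we see
  that it is direct. Thus,
  \[
    \frac{\dim A(D+i)}{\dim A(D)} \geq 1 + \frac{r-1}{k}
    \geq 1 + \frac{r}{2k} \geq e^{r/(4k)}.
  \]
  Start with $D = \emptyset$ and repeat this step while $C(D)=0$.
  As $1 \leq \dim A(D) \leq \ell^2$, there are at most $8(k/r) \ln \ell$ steps.
\end{proof}

By Lemma \ref{lem:basic}(a), applying $g_{i,b}$ to a form costs one more
index. The next lemma lets us get rid of an index again.

\begin{Lemma}\label{lem:key}
  Let $t, M, n$ be positive integers, let $0 < \eta < 1$, and let
  $D_0 \subseteq [k]$ satisfy $k - |D_0| - Mn \geq 2(t+1)/\eta$. Suppose that
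  \begin{align}
    \dim C(D) \leq \frac{1}{2M} \left( \frac{\eta}{2^{t+1}} \right)^{t+1}
    \binom{n+t+1}{t+1} \label{eq:hyp}
  \end{align}
  whenever $|D| \leq |D_0| + Mn + t+1$. Then there are sets
  $D_0 \subseteq D_1 \subseteq \cdots \subseteq D_M$ with $|D_M| = |D_0| + Mn$,
  a nonempty family $\cL$ of $t$-subsets of $P := [k] \setminus D_M$, and for
  each $J \in \cL$ a set $G(J) \subseteq P \setminus J$ of size at least
  $(1-\eta)|P|$, with the following property. If $J \in \cL$ and
  $i \in G(J)$, then all $t$-subsets of $J+i$ lie in $\cL$, and
  \begin{align}
    C(D_m \cup (J+i)) \subseteq \sum_{j \in J+i} C(D_{m+1} \cup (J+i-j))
    \qquad \text{for } 0 \leq m < M. \label{eq:split}
  \end{align}
\end{Lemma}
\begin{proof}
  Put $a = t+1$ and $\beta = \eta/2^a$. Obtain $D_{m+1}$ from $D_m$ by adding
  $n$ new indices uniformly at random. Call an $a$-set $K$, disjoint from
  $D_{m+1}$, \textit{essential at $m$} if
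  \[
    C(D_m \cup K) \not\subseteq \sum_{j \in K} C(D_{m+1} \cup (K-j)).
  \]
  Let $K$ be a uniformly random $a$-subset of $P$ and fix $m$. Condition on
  $D_m$ and on $Y := D_{m+1} \cup K$. Then $K$ is uniformly distributed among
  the $\binom{n+a}{a}$ subsets of $Y \setminus D_m$ of size $a$, and
  $D_{m+1} = Y \setminus K$. For each outcome $K$ which is essential at $m$,
  choose
  \[
    \lambda_K \in C(D_m \cup K) \setminus \sum_{j \in K} C(Y-j).
  \]
  Any other outcome $K'$ misses some $j \in K$, so
  $C(D_m \cup K') \subseteq C(Y-j)$. Hence, the $\lambda_K$ are linearly
  independent, and there are at most $\dim C(Y)$ of them. By \eqref{eq:hyp},
  $K$ is essential at $m$ with probability at most $\beta^a/(2M)$.
  Therefore, we can fix $D_1, \ldots, D_M$ such that at most a fraction
  $\beta^a/2$ of the $a$-subsets of $P$ is essential at some $m<M$.

  For $\tau \subseteq P$ with $|\tau| \leq a$, let $\rho(\tau)$ be the
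  fraction of these sets among the $a$-subsets of $P$ which contain $\tau$.
  Call $\tau$ \textit{light} if $\rho(\tau) \leq \beta^{a-|\tau|}/2$.
  Then $\emptyset$ is light, and a light $a$-set is not essential at any $m$.
  If $|\tau|<a$, then $\rho(\tau)$ is the average of $\rho(\tau+i)$ over
  $i \in P \setminus \tau$. So if $\tau$ is also light, then $\tau+i$ is light
  for all but at most $\beta |P|$ of these $i$.

  Call a set \textit{admissible} if all its subsets are light. If $J$ is
  admissible and $|J| \leq t$, then $J+i$ is an admissible set of size $|J|+1$
  for all but at most $2^t \beta |P| + t \leq \eta |P|$ indices $i \in P$.
  Let $G(J)$ be the set of the $i$ for which this holds, and let $\cL$ be the
  family of all admissible $t$-sets. It is nonempty as $\emptyset$ is
  admissible and can be extended $t$ times.
\end{proof}

In the situation of Lemma \ref{lem:key}, we put
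\[
  \Phi_m = \sum_{J \in \cL} C(D_m \cup J) \qquad \text{and} \qquad
  \deg \Psi = \sum_{i \in P} \dim (\Psi|_i)
\]
for $0 \leq m \leq M$ and subspaces $\Psi$ of $V^*$. Note that
$C(D_0) \subseteq \Phi_0 \subseteq \cdots \subseteq \Phi_M$.

\begin{Lemma}\label{lem:double}
  Let $0 \leq m<M$ and let $\Psi$ be a subspace of $\Phi_{m+1}$. Then
  \[
    (1-\eta) \frac{|P|}{r} \dim \Phi_m \leq \deg \Phi_{m+1}
    \leq \deg \Psi + t (\dim \Phi_{m+1} - \dim \Psi).
  \]
\end{Lemma}
\begin{proof}
  Choose a basis of $\Phi_m$ in which each $\lambda$ lies in
  $C(D_m \cup J(\lambda))$ for some $J(\lambda) \in \cL$. If
  $i \in G(J(\lambda))$, then all $\lambda g_{i,b}$ lie in $\Phi_{m+1}$ by
  Lemma \ref{lem:basic}(a) and \eqref{eq:split}. By Lemma \ref{lem:basic}(b),
  a given $i$ lies in $G(J(\lambda))$ for at most $r \dim (\Phi_{m+1}|_i)$
  basis elements. Summing over $i \in P$ gives the first inequality.

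  For the second one, extend $\Psi$ to $\Phi_{m+1}$ by elements of the spaces
  $C(D_{m+1} \cup J)$, $J \in \cL$. Each of them raises the degree by at
  most $t$.
\end{proof}

\subsection{\texorpdfstring{Case $k \geq \mu r$}{Case k >= mu r}}

Here we prove Theorem \ref{thm:order}. For $\mu \leq 1$ it follows from
$\ell \geq r$. So write $\mu = t + \sigma$ with an integer $t \geq 1$ and
$0 < \sigma \leq 1$. By passing to a subfamily, we assume that
$k = \lceil \mu r \rceil \leq (t+1)r$. Suppose that $\ell \leq c r^{t+1}$,
where $c \leq 1$ is sufficiently small in terms of $\mu$. As $\ell \geq r$,
this also makes $r$ as large as we wish in terms of $\mu$.

Say that an integer $s \geq -1$ is \textit{attained} if there is a set $D$ with
\[
  |D| \leq \frac{\sigma r}{4(s+2)} \qquad \text{and} \qquad
  \dim C(D) \geq 2^{-s} \ell.
\]
Clearly, $-1$ is not attained. As $\ln \ell = O(\ln r)$,
Lemma \ref{lem:seed} shows that $\lceil \log_2 \ell \rceil$ is attained.
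Let $s$ be the least attained integer, and let $D_0$ be a corresponding set.
Then $0 \leq s = O(\ln r)$. Put
\[
  \eta = \frac{\sigma}{4(t+1)}, \qquad
  M = \left\lceil \frac{2t}{\sigma} \right\rceil (s+1), \qquad
  n = \left\lfloor \frac{\sigma r}{8M(s+1)(s+2)} \right\rfloor.
\]
For large $r$ we have $n \geq 1$ and
\[
  |D_0| + Mn + t+1 \leq \frac{\sigma r}{4(s+2)} + \frac{\sigma r}{4(s+1)(s+2)}
  = \frac{\sigma r}{4(s+1)}.
\]
Since $s-1$ is not attained, every set $D$ of at most this size satisfies
$\dim C(D) < 2^{1-s} c r^{t+1}$. The right hand side of \eqref{eq:hyp} is at
least $c_1 r^{t+1}/(s+1)^{3t+4}$, where $c_1>0$ depends only on $\mu$.
As $2^{-s}(s+1)^{3t+4}$ is bounded in terms of $t$, we see that
\eqref{eq:hyp} holds if $c$ is small enough. Furthermore,
$k - |D_0| - Mn \geq (t+3\sigma/4)r$, so Lemma \ref{lem:key} applies, and
\[
  (1-\eta)|P| \geq (t + 3\sigma/4) r - \eta(t+1)r = (t+\sigma/2) r.
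\]
Lemma \ref{lem:double} with $\Psi = 0$ gives
$\dim \Phi_{m+1} \geq (1+\frac{\sigma}{2t}) \dim \Phi_m$ for all $m<M$. Hence,
\[
  \ell \geq \dim \Phi_M \geq \left( 1+\frac{\sigma}{2t} \right)^M \dim C(D_0)
  \geq 2^{s+1} \cdot 2^{-s} \ell = 2 \ell.
\]
This contradiction proves Theorem \ref{thm:order}.

\subsection{\texorpdfstring{Case $k = (t+o(1))r$}{Case k = (t+o(1))r}}
\label{sec:sharp}

Now we prove Theorem \ref{thm:main}(a). We need one fact from linear algebra.

\begin{Lemma}\label{lem:count}
  Let $t \geq 0$ be an integer and $0 \leq \eps < 1$. Let $\pi_i$, $i \in P$,
  be finitely many linear maps on a finite-dimensional space $U$ such that
  \[
    \sum_{i \in P} \dim \pi_i(W) \geq (t-\eps) \dim W
  \]
  for all subspaces $W$ of $U$. For each $t$-subset $J$ of $P$, let $U_J$ be a
  subspace of $U$ on which all $\pi_i$ with $i \notin J$ vanish. Then
  $\sum_J \dim U_J \leq (1-\eps)^{-t} \dim U$.
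\end{Lemma}
\begin{proof}
  We use induction on $t$. The case $t=0$ is trivial, so let $t \geq 1$.
  We can assume that the $U_J$ span $U$. A basis chosen from them shows that
  $\sum_i \dim \pi_i(U) \leq t \dim U$. For $j \in P$, put
  $U^j = \sum_{J \ni j} U_J$. In the same way,
  $\sum_{i \neq j} \dim \pi_i(U^j) \leq (t-1) \dim U^j$. So the hypothesis
  gives $\dim \pi_j(U^j) \geq (1-\eps) \dim U^j$. The space $U^j$ with the maps
  $\pi_i$, $i \neq j$, satisfies the hypothesis for $t-1$. Hence,
  \[
    \sum_{J \ni j} \dim U_J \leq (1-\eps)^{1-t} \dim U^j
    \leq (1-\eps)^{-t} \dim \pi_j(U).
  \]
  Sum over $j$ and divide by $t$.
\end{proof}

For the rest of the paper, $t \geq 1$ is fixed, $r \to \infty$, and
$k \geq (t-o(1))r$. We can assume that $\ell \leq 2r^t$. Then
$k = (t+o(1))r$ by Theorem \ref{thm:order}. Take $D_0$ from
Lemma \ref{lem:seed}, so $|D_0| = O(\ln r)$, and put
\[
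  \eta = 1/\ln r, \qquad M = \lceil \ln^2 r \rceil, \qquad
  n = \lfloor r/\ln^3 r \rfloor.
\]
The right hand side of \eqref{eq:hyp} is $r^{t+1-o(1)}$, which exceeds $\ell$.
So Lemma \ref{lem:key} applies, and $|P| = (t+o(1))r$. As $\Phi_0 \neq 0$, we
can fix an $m<M$ such that, with $h := \dim \Phi_m$,
\[
  \dim \Phi_{m+1} \leq \ell^{1/M} h = (1+o(1)) h.
\]
By Lemma \ref{lem:double}, there is a positive $\eps = o(1)$ such that
\begin{align}
  t \dim \Psi - \deg \Psi \leq t \dim \Phi_{m+1} - \deg \Phi_{m+1}
  \leq \eps^2 h \label{eq:defect}
\end{align}
for all subspaces $\Psi$ of $\Phi_{m+1}$.

As in the construction of the Harder--Narasimhan filtration, let $Z$ be a
subspace of $\Phi_{m+1}$ which maximizes $(t-\eps) \dim Z - \deg Z$. For a
$t$-subset $J$ of $P$, put $U_J = (C(D_{m+1} \cup J) + Z)/Z$ if $J \in \cL$,
and $U_J = 0$ otherwise. For $\tau \subseteq P$ with $|\tau| \leq t$, define
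the \textit{weight}
\[
  w(\tau) = \sum_{J \supseteq \tau} \dim U_J, \qquad \text{and put } N = w(\emptyset).
\]
Let $\cB$ be a maximal subset of $\bigcup_{J \in \cL} C(D_m \cup J)$ which is
linearly independent modulo $Z$. For each $\lambda \in \cB$, fix a
$J(\lambda) \in \cL$ with $\lambda \in C(D_m \cup J(\lambda))$. At most $w(J)$
elements of $\cB$ have $J(\lambda) = J$, so at most $w(\tau)$ of them have
$\tau \subseteq J(\lambda)$.

\begin{Lemma}\label{lem:sizes}
  We have $0 < N \leq (1+o(1)) \ell$, $|\cB| = (1-o(1))N$, and
  $\deg Z = o(N)$.
\end{Lemma}
\begin{proof}
  Comparing $Z$ with the zero space shows that $\deg Z \leq (t-\eps) \dim Z$.
  So \eqref{eq:defect} gives $\dim Z \leq \eps h$, and then
  $\deg Z \leq t \eps h$. For $Z \subseteq \Psi \subseteq \Phi_{m+1}$, the
  choice of $Z$ gives $\deg \Psi - \deg Z \geq (t-\eps) \dim (\Psi/Z)$.
  Thus, Lemma \ref{lem:count} applies to $U = \Phi_{m+1}/Z$ with the
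  restriction maps $\pi_i: U \to (\Phi_{m+1}|_i)/(Z|_i)$. Hence,
  \[
    (1-\eps) h \leq h - \dim Z \leq |\cB| \leq N
    \leq (1-\eps)^{-t} \dim \Phi_{m+1} \leq (1+o(1)) h.
  \]
  As $1 \leq h \leq \ell$, all claims follow.
\end{proof}

A \textit{move} is a pair $(\lambda, i)$ with $\lambda \in \cB$ and
$i \in G(J(\lambda))$. By Lemma \ref{lem:sizes}, there are $(t+o(1))rN$ moves.
A \textit{flag} is a pair $(J,i)$ with $J \in \cL$ and $i \in J$. For a set
$\cX$ of flags, put $w(\cX) = \sum_{(J,i) \in \cX} w(J)$. All flags together
have weight $tN$. We say that a move $(\lambda,i)$ is \textit{confined to}
$\cX$ if $(J,i) \in \cX$ for each set $J = J(\lambda)+i-j$ with
$j \in J(\lambda)$ and $w(J)>0$.

\begin{Lemma}\label{lem:confined}
  At most $r(\deg Z + w(\cX))$ moves are confined to $\cX$.
\end{Lemma}
\begin{proof}
  Fix $i \in P$. If $(\lambda,i)$ is confined to $\cX$, then
  Lemma \ref{lem:basic}(a) and \eqref{eq:split} show that all
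  $(\lambda g_{i,b})|_i$ lie in
  \[
    E = Z|_i + \sum_{J : (J,i) \in \cX} C(D_{m+1} \cup J)|_i.
  \]
  Indeed, the summand $j=i$ in \eqref{eq:split} vanishes on $S_i$, and the
  summands of weight zero lie in $Z$. We have
  $\dim E \leq \dim (Z|_i) + \sum_{J : (J,i) \in \cX} w(J)$.
  Apply Lemma \ref{lem:basic}(b) and sum over $i$.
\end{proof}

If $\cX$ contains all flags, then this bound is almost tight. We deduce that
adding an index usually divides the weight by at least $(1-o(1))r$.

\begin{Lemma}\label{lem:drop}
  Fix $\theta>0$. Let $\cE$ be the set of all pairs $(\tau,i)$ with
  $\tau \subseteq P$, $|\tau|<t$, $i \in P \setminus \tau$, and
  $r\, w(\tau+i) > (1+\theta) w(\tau)$. Then
  \[
    W := \sum_{(\tau,i) \in \cE} w(\tau+i) = o(N).
  \]
\end{Lemma}
\begin{proof}
  Fix $p>0$ with $1 - 2^t p > 1/(1+\theta)$. Select each element of $\cE$
  independently with probability $p$. Let $\cX$ be the set of all flags
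  $(J,i)$ for which no pair $(\tau,i)$ with $\tau \subseteq J-i$ is selected.

  For a flag $(J,i)$, let $u(J,i) \leq 2^t$ be the number of
  $\tau \subseteq J-i$ with $(\tau,i) \in \cE$. Summing over all flags gives
  $\sum u(J,i) w(J) = W$. A flag with $u(J,i)=u$ lies outside $\cX$ with
  probability $1-(1-p)^u \geq up(1-2^tp)$. So the expectation of $w(\cX)$ is
  at most $tN - p(1-2^tp)W$.

  If a move $(\lambda,i)$ is not confined to $\cX$, then
  $\tau \subseteq J(\lambda)$ for some selected $(\tau,i)$. So the expected
  number of such moves is at most
  $p \sum_{(\tau,i) \in \cE} w(\tau) \leq prW/(1+\theta)$.
  By Lemma \ref{lem:confined},
  \[
    (t+o(1)) rN - \frac{prW}{1+\theta}
    \leq r \left( \deg Z + tN - p(1-2^tp) W \right).
  \]
  As $\deg Z = o(N)$, the choice of $p$ shows that $W = o(N)$.
\end{proof}

Since Lemma \ref{lem:drop} holds for each fixed $\theta>0$, it also holds for
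some $\theta$ which tends to zero sufficiently slowly. We use this $\theta$
from now on. Call a $t$-set $J$ \textit{typical} if $w(J)>0$ and no
$(\tau,i) \in \cE$ satisfies $\tau+i \subseteq J$. The other $t$-sets have
total weight at most $W = o(N)$, so typical sets exist. If $J$ is typical and
$\tau \subseteq J$, then adding the indices of $J$ one at a time shows that
\begin{align}
  \left( \frac{r}{1+\theta} \right)^{t-|\tau|} w(J) \leq w(\tau)
  \leq \left( \frac{1+\theta}{r} \right)^{|\tau|} N. \label{eq:chain}
\end{align}
As $w(J)$ is a positive integer, $N \geq (1-o(1)) r^t$. Together with
Lemma \ref{lem:sizes}, this proves Theorem \ref{thm:main}(a).

\subsection{\texorpdfstring{Case $\ell = (1+o(1))r^t$}{Case l = (1+o(1))r\^{}t}}

It remains to prove Theorem \ref{thm:main}(b). We keep the notation of
\S\ref{sec:sharp} and assume that $\ell \leq (1+o(1))r^t$. Then
$N = (1+o(1))r^t$. By \eqref{eq:chain},
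\begin{align}
  w(\tau) = (1+o(1))\, r^{t-|\tau|} \label{eq:regular}
\end{align}
uniformly for all subsets $\tau$ of typical sets. In particular, each typical
set has weight $1$ for large $r$, and there are $(1+o(1))r^t$ typical sets.
As $|\cB| = N - o(N)$, all but $o(r^t)$ of them are of the form $J(\lambda)$
with $\lambda \in \cB$.

For a typical set $J$ and $i \in P$, call $(J,i)$ \textit{good} if
$i \notin J$ and $J+i-j$ is typical for some $j \in J$. Otherwise, call it
\textit{bad}.

\begin{Lemma}\label{lem:good}
  There are $o(r^{t+1})$ bad pairs.
\end{Lemma}
\begin{proof}
  Apart from $o(r^{t+1})$ pairs $(J,i)$, we have $J = J(\lambda)$ for a move
  $(\lambda,i)$. If such a pair is bad, then the move is confined to the set
  $\cX$ of all flags whose $t$-set is not typical. As $w(\cX) = o(N)$, the
  claim follows from Lemma \ref{lem:confined}.
\end{proof}

For an index $j$ which lies in a typical set, let $A_j$ consist of $j$ and of
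all $i \in P$ which lie in no typical set together with $j$. If $t=1$, then
$A_j = P$. If $t \geq 2$, then $\sum_{i \neq j} w(\{i,j\}) = (t-1) w(\{j\})$,
so \eqref{eq:regular} gives $|P \setminus A_j| \leq (t-1+o(1))r$.
In both cases,
\[
  |A_j| \geq (1-o(1)) r.
\]
Suppose that $(J,i)$ is good, $j \in J$, and $i \in A_j$. Then $j$ is the only
index of $J$ which $i$ can replace. Hence,
\begin{align}
  J+i-j \text{ is typical, and } i \notin A_{j'} \text{ for all } j' \in J-j.
  \label{eq:exchange}
\end{align}

\begin{Lemma}\label{lem:grid}
  There are pairwise disjoint sets $P_1, \ldots, P_t \subseteq P$ with
  $(1-o(1))r \leq |P_b| \leq r$ such that $\{ i_1, \ldots, i_t \}$ is typical
  for all but $o(r^t)$ tuples $(i_1, \ldots, i_t) \in P_1 \times \cdots \times P_t$.
\end{Lemma}
\begin{proof}
  For a tuple $(j_1, \ldots, j_t, i_1, \ldots, i_t) \in P^{2t}$ and
  $0 \leq b \leq t$, put
  \[
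    J_b = \{ i_1, \ldots, i_b, j_{b+1}, \ldots, j_t \}.
  \]
  We say that the tuple \textit{fails} if, for some $b \geq 1$, the set
  $J_{b-1}$ is typical and $(J_{b-1}, i_b)$ is bad. By Lemma \ref{lem:good},
  $o(r^{2t})$ tuples fail. So we can fix $j_1, \ldots, j_t$ such that $J_0$ is
  typical and only $o(r^t)$ choices of $(i_1, \ldots, i_t)$ fail.

  The case $b=1$ shows that $(J_0,i)$ is bad for only $o(r)$ indices $i$.
  By \eqref{eq:exchange}, any two of $A_{j_1}, \ldots, A_{j_t}$ share only
  $o(r)$ indices. Hence, we find pairwise disjoint sets
  $P_b \subseteq A_{j_b}$ of the required sizes. If
  $(i_1, \ldots, i_t) \in P_1 \times \cdots \times P_t$ does not fail, then
  \eqref{eq:exchange} shows in turn that $J_1, \ldots, J_t$ are typical.
\end{proof}

Let $\Omega$ be the set of all
$\omega = (i_1, \ldots, i_t) \in P_1 \times \cdots \times P_t$ for which some
$\lambda_\omega \in \cB$ has $J(\lambda_\omega) = \{ i_1, \ldots, i_t \}$.
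By Lemma \ref{lem:grid}, $|\Omega| = (1-o(1))r^t$. Choose a map
$\nu: P_1 \cup \cdots \cup P_t \to \{ 1, \ldots, r \}$ which is injective on
each $P_b$. Consider
\[
  V \to (\Ff^r)^{\otimes t}, \qquad
  x \mapsto \sum_{\omega = (i_1, \ldots, i_t) \in \Omega}
  \lambda_\omega(x)\, v_{\nu(i_1)} \otimes \cdots \otimes v_{\nu(i_t)}.
\]
This map has rank $|\Omega|$ as the $\lambda_\omega$ are linearly independent.
For $j \in P_b$, the form $\lambda_\omega$ vanishes on $S_j$ unless $i_b = j$.
So $S_j$ is mapped into $T_{b,\nu(j)}$. As $k = (t+o(1))r$, all but $o(r)$
indices lie in $P_1 \cup \cdots \cup P_t$. This completes the proof of
Theorem \ref{thm:main}.

\medskip

The leading constant remains open if $\mu>1$ is not an integer. We expect that
it is $1/d$ for $\mu = t+1/d$, that is, that the families of
Theorem \ref{thm:constr} are asymptotically optimal.

\end{document}
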